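# Weak factors can shadow stronger ones: exact detection thresholds for factor analysis with dependent observations

Claude

*Autonomous unpublished manuscript*

## Abstract

In many genomic designs the samples are correlated, and the correlation changes from gene to gene. McKennan (2020) writes each gene's covariance matrix as an unknown combination of known matrices and recovers latent factors whose strength is bounded away from zero. In this work, I find how weak a factor can be and still be detected. I assume $p$ genes and $n$ samples with $n\to\infty$ and $n/p\to0$, Gaussian noise that is independent across genes, well conditioned covariances, bounded loadings, and boundedly many factors and variance components.

When at most $K$ weak factors are present, the minimax detection threshold for the largest of them is an explicit quantity $\tau_K\asymp(n/p)^{1/2}$. No test succeeds uniformly below it, even with every covariance matrix known. A test that needs neither these matrices nor the exact number of weak factors succeeds above it. A known number of much stronger factors leaves the threshold unchanged.

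The threshold depends on $K$. It is a harmonic mean of the covariances for $K=1$, and it increases strictly until $K$ reaches the dimension of their span, where it becomes an arithmetic mean. Eigenvalue shadowing can therefore run backwards. In suitable multi-tissue designs, a factor arbitrarily far above $\tau_1$ is hidden from every test by factors whose combined strength is an arbitrarily small fraction of its own.

## 1 Introduction

Latent factors in high throughput data range from overwhelming to barely visible. To judge a method for finding them, one needs to know where visibility ends.

Let $Y\in\mathbb R^{p\times n}$ hold the expression of $p$ genes in $n$ samples. McKennan [1] studies the model
$$
Y=\Theta+E,\qquad \Theta=LC^\top,\qquad \mathbb V(e_g)=V_g=\sum_{j=1}^b v_{g,j}B_j ,\tag{1}
$$
where $e_g$ is the $g$th row of $E$. The matrices $B_j$ are known from the design, and the gene-specific multipliers $v_{g,j}$ are unknown. Factor strengths are the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $p^{-1}\Theta^\top\Theta$. The guarantees in [1] cover factors with $\lambda_r\gtrsim1$, and they avoid eigenvalue shadowing [2], in which strong factors conceal weaker ones. This leaves three questions:

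- (a) Exactly how weak can a detectable factor be?
- (b) What does it cost not to know the multipliers?
- (c) Can shadowing be avoided all the way down to the limit?

For white noise, the answer to (a) is $(n/p)^{1/2}$, whatever the fixed rank; see [3–5] for closely related models. Existing work on heterogeneous noise falls into two groups. The first fixes a prior for the signal and takes the noise variances as known [6–12]. Its thresholds are governed by inverse variances and are specific to the prior. The second treats the signal as deterministic and uses non-backtracking or asymmetrized matrices [13–15]. Its thresholds are governed by the operator norm of the matrix of variances, and it assumes independent entries. I know of no result in either group that identifies the minimax threshold for a given rank, or that shows the rank matters.

This work answers (a)–(c) for independent Gaussian rows with $n/p\to0$. Section 3 defines a number $\tau_K$, and Theorems 1 and 2 show that it is the exact threshold for at most $K$ weak factors. The lower bound reveals all the $V_g$ and the upper bound uses none of them, so the unknown multipliers cost nothing, however quickly $p$ grows. The analogue of the second group's threshold is optimal exactly when $K\ge\dim\operatorname{span}\{V_g\}$. For smaller $K$ it can be too large by any constant factor.

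The answer to (c) has two parts. A known number of factors with strength much larger than $(n/p)^{1/2}$ casts no shadow. Weaker factors do cast one, and no procedure escapes it (Theorem 3). This happens because the correlation varies between genes: if the $V_g$ are proportional, then $\tau_K$ does not depend on $K$.

Several tools are borrowed. The lower bound uses the conditional second moment method [4, 5], which [11] applies to inhomogeneous noise. The final statistic is a Bethe Hessian [16], of the kind used in [8–10]. The bound on its spectral edge is Lehner's [17], proved here by Gaussian comparison as in [20]. The pilot estimates use Hutchinson's trace estimator [18]. The new elements are the formula for $\tau_K$, the least favorable signal and the weights that it produces, and an exact sample split for variance component models. All proofs are in the Supplementary Material.

## 2 Notation and a model for the data

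### 2.1 Notation

I write $[p]=\{1,\dots,p\}$ and $\nu=(np)^{1/2}$. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator (or Euclidean), Frobenius and nuclear norms. The $r$th largest eigenvalue is $\Lambda_r$ and the $r$th largest singular value is $\sigma_r$. The rows of $Y$, $\Theta$ and $L$ are the column vectors $y_g$, $\theta_g$ and $L_g$, and $Y_{\mathcal I}$ keeps the rows in $\mathcal I$. "Whp" means with probability tending to one. For positive semidefinite $\Sigma_1,\dots,\Sigma_p$, define
$$
\varrho(\Sigma)=\max_{\|z\|=1}\Big\|\sum_g z_g\Sigma_g\Big\|_F=\big\|[\operatorname{Tr}(\Sigma_g\Sigma_h)]_{g,h}\big\|^{1/2}.
$$

### 2.2 The model for the data

I assume (1) and condition on $C$, so that $\Theta$ is non-random unless stated otherwise. Let $M_{ij}=n^{-1}\operatorname{Tr}(B_iB_j)$ and $\mathcal V=\operatorname{span}\{B_1,\dots,B_b\}$. For a constant $c>1$, let
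$$\mathcal V_c=\{V\in\mathcal V:c^{-1}I_n\preceq V\preceq cI_n\}.$$
The $B_j$ are symmetric and need not commute.

The data contain $s\ge0$ strong factors, where $s$ is known. For example, these could be the factors retained in [1]. The problem is to decide whether $\lambda_{s+1}=0$, given that at most $K$ further factors are present.

## 3 Defining the threshold

For a unit vector $u\in\mathbb R^p$ with non-negative entries and $L\in\mathbb R^{p\times K}$, set
$$
H(u,L)=(L^\top u\otimes I_n)^\top\Big(\sum_g u_gL_gL_g^\top\otimes V_g^{-1}\Big)^{\dagger}(L^\top u\otimes I_n),\tag{2}
$$
and define
$$
\tau_K=p^{-1}\max_{u,L}\|H(u,L)\|_F.\tag{3}
$$
An equivalent description of $H$ is
$$
x^\top H(u,L)x=\max_{C\in\mathbb R^{n\times K}}\sum_gu_g\{2x^\top CL_g-(CL_g)^\top V_g^{-1}CL_g\}.\tag{4}
$$
If $L$ were known and gene $g$ had covariance $V_g/u_g$, then $H(u,L)$ would be the covariance of the generalized least squares estimate of $\Theta^\top u$. Each extra column of $L$ adds a nuisance parameter, which is why $K$ matters.

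**Proposition 1.** *Let $V_g\in\mathcal V_c$ for all $g$. Put $d=\dim\operatorname{span}\{V_1,\dots,V_p\}$ and $\Omega=p^{-1}\sum_gv_gv_g^\top$.*

*(a) The maximum in (3) is attained, and $c^{-1}(n/p)^{1/2}\le\tau_K\le c(n/p)^{1/2}$.*

*(b) $\tau_1=p^{-1}\max_u\big\|\big(\sum_gu_g^3V_g^{-1}\big)^{-1}\big\|_F$.*

*(c) For $K\ge d$, $\ \tau_K=p^{-1}\max_u\big\|\sum_gu_gV_g\big\|_F=\{(n/p)\Lambda_1(M\Omega)\}^{1/2}$.*

*(d) $\tau_1<\tau_2<\cdots<\tau_d$.*

**Remark 1.** The matrices in (b) and (c) are the harmonic and arithmetic means of the matrices $V_g/u_g$, with weights $u_g^2$.

## 4 Testing when the multipliers are unknown

### 4.1 An algorithm to detect a weak factor

For a set of genes $\mathcal I$, let $Z(\mathcal I)=Y_{\mathcal I}^\top Y_{\mathcal I}-V$, where $V\in\mathcal V$ minimizes the nuclear norm of this difference. For an orthogonal projection $\Pi$, let $X(\mathcal I,\Pi)$ be the residual from the least squares regression of $\Pi Y_{\mathcal I}^\top Y_{\mathcal I}\Pi$ onto $\Pi B_1\Pi,\dots,\Pi B_b\Pi$.

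**Algorithm 1.** The inputs are $Y$, $B_1,\dots,B_b$, $c$, $s$, $K$ and $\eta\in(0,1)$. Let $V^{(1)},\dots,V^{(q)}\in\mathcal V_c$ be a minimal $\eta$-net of $\mathcal V_c$ in operator norm. Accept $\lambda_{s+1}=0$ unless one of the following steps rejects.

**(a)** Reject if $\Lambda_{s+1}\{Z([p])\}>\nu/\eta$.

**(b)** Independently place each gene in $\mathcal I_0$ with probability $\eta$, and in $\mathcal I_1$ otherwise. Let $Q$ project onto the orthogonal complement of the leading $s$ eigenvectors of $Z(\mathcal I_0)$.

**(c)** Let $n_0=\lfloor n^{1/2}\rfloor$ and draw independent $\omega_1,\dots,\omega_{n_0}\sim N(0,I_n)$. For $g\in\mathcal I_1$ and $j\in[b]$, compute
$$\hat m_{g,j}=(nn_0)^{-1}\sum_i(\omega_i^\top Qy_g)(\omega_i^\top B_jQy_g).$$
Let $\hat V_g$ be a point of $\mathcal V_c$ nearest to $\sum_j(M^{-1}\hat m_g)_jB_j$ in operator norm. Assign $g$ to a class $a=a(g)$ with $\|\hat V_g-V^{(a)}\|\le\eta$. Class $a$ has members $\mathcal G_a$ and size $p_a$. It is *small* if $p_a<\eta^6p/q^2$, and *large* otherwise.

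**(d)** Let $P$ project onto the orthogonal complement of the span of $\ker Q$ and all vectors $B_lQ\omega_i$ and $B_lQB_j\omega_i$. Reject if
$$\|(I-P)X(\mathcal I_1,Q)(I-P)\|>\eta^2\nu/2,$$
or if $\|X(\mathcal G_a,P)\|>\eta^2\nu/(2q)$ for some small class $a$.

**(e)** Call an array with $p$ rows *admissible* if its rows are constant on each class and zero outside the large classes. For each $k\in[K]$, take a minimal $(\eta^5/q)$-net, in Frobenius norm, of the admissible $p\times k$ matrices with orthonormal columns. For each $L$ in this net:

1. Define
$$F_z=\sum_gz_gL_gL_g^\top\otimes\{V^{(a(g))}\}^{-1}+\eta p^{-1/2}I_{kn}.$$
Let $R$ be the first $n$ columns of $F_z^{-1}$, and let $H_z$ be the first $n$ rows of $R$. Choose an admissible $z\ge0$ with $\|z\|\le1$ that minimizes $\|H_z\|_F$.
2. For $g\in\mathcal G_a$, set $A_a=R^\top(L_g\otimes\{V^{(a)}\}^{-1})$ and $\hat\Sigma_g=A_aP\hat V_gPA_a^\top$. Set $\hat\Sigma_g=0$ for $g\in\mathcal I_0$.
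3. With $t=\varrho(\hat\Sigma)+2\eta\nu$, reject if
$$
\Lambda_1\Big\{\sum_aA_aX(\mathcal G_a,P)A_a^\top-t^{-1}\sum_g\operatorname{Tr}(\hat\Sigma_g)\hat\Sigma_g\Big\}>t.\tag{5}
$$

### 4.2 Intuition regarding Algorithm 1

Weights estimated from a gene's own data would normally bias the statistic, and averaging over genes would not remove that bias. Steps (c) and (d) avoid the problem. The pilot estimates use only $O(n^{1/2})$ linear functions of $y_g$. After discarding $O(n^{1/2})$ directions, the vector $Py_g$ is exactly independent of them for every value of $v_g$.

The matrices $A_a$ are generalized least squares weights. They approximately preserve the leading weak factor whatever the other factors are, while keeping the noise level $\varrho$ low. The number of candidates $L$ is large, but it is bounded in $n$ and $p$.

## 5 Theoretical guarantees

### 5.1 Assumptions

The numbers $b$, $c$, $s$ and $K$ are fixed. Everything else may vary with $n$.

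**Assumption 1.** *(a) $\|B_j\|\le c$, $M\succeq c^{-1}I_b$ and $V_g\in\mathcal V_c$. (b) The rows $e_g\sim N(0,V_g)$ are independent. (c) $n\to\infty$ and $n/p\to0$.*

**Assumption 2.** *$\Theta$ has rank at most $s+K$, and $\|\theta_g\|^2\le cn$ for all $g$. If $s\ge1$, then $\lambda_s(p/n)^{1/2}\to\infty$.*

Up to the value of $c$, Assumption 1 is the noise condition of Theorem 1 in [1], specialized to Gaussian noise. Assumption 2 allows pervasive factors.

### 5.2 Below the threshold

**Theorem 1.** *Suppose Assumption 1 holds and fix $\epsilon\in(0,1)$. Let $\Theta_0$ have rank $s$ and satisfy Assumption 2 with $c/2$ in place of $c$. There is a random matrix $\Theta_1$ of rank at most $K$, independent of $E$, such that the following hold for $\Theta=\Theta_0+\Theta_1$.*

*(a) Assumption 2 holds, and $\lambda_{s+1}\ge(1-\epsilon)\tau_K$ whp.*

*(b) If a test's rejection probability tends to zero when $Y=\Theta_0+E$, it also tends to zero when $Y=\Theta+E$.*

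*(c) For every unit vector $\hat x$ computed from $Y=\Theta+E$, we have $\|\Theta_1\hat x\|^2=o_P(p\tau_K)$.*

*The test and $\hat x$ may depend on $\Theta_0$ and on $V_1,\dots,V_p$.*

**Remark 2.** By averaging, every test with vanishing size has vanishing power along some non-random sequence of signals that satisfies (a).

### 5.3 Above the threshold

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and fix $\epsilon\in(0,1)$. There is an $\eta_0>0$, depending only on $b,c,s,K$ and $\epsilon$, such that for every fixed $\eta\le\eta_0$:*

*(a) If $\lambda_{s+1}=0$, Algorithm 1 accepts whp.*

*(b) If, for some $k\in[K]$, $\operatorname{rank}(\Theta)\le s+k$ and $\lambda_{s+1}\ge(1+\epsilon)\tau_k$, Algorithm 1 rejects whp.*

**Remark 3.** The theorem holds along every sequence of parameters, so the convergence is uniform. The algorithm is given only the upper bound $K$, yet it attains the threshold $\tau_k$ of the true rank.

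## 6 A multi-tissue example

Consider $m$ individuals measured in $T\ge3$ tissues, so that $n=mT$. Fix $\kappa\ge2$, and suppose each gene has one contrast $d_g$ of the tissues with reduced noise:
$$
V_g=I_m\otimes\{I_T-(1-\kappa^{-1})d_gd_g^\top\}.\tag{6}
$$
Let the empirical distribution of the unit vectors $d_g$ converge to the uniform distribution on the sphere. If $m\to\infty$, $m/p\to0$ and the rows of $E$ are independent and Gaussian, Assumption 1 holds with $b=T(T+1)/2$.

**Theorem 3.** *In this design, for all large $n$,*
$$(1+\kappa/T)^{-1}\le\tau_1(p/n)^{1/2}\le(T/\kappa)^{1/4}.$$
*There is a random $\Theta$ of rank at most $b$, independent of $E$, such that whp*
$$
\lambda_1\ge\tfrac13(n/p)^{1/2},\qquad\lambda_2\le(T-1)^{-3}(n/p)^{1/2},\qquad\sum_{r\ge2}\lambda_r\le\frac{\lambda_1}{T-1},
$$
*and every test with vanishing size under $Y=E$ has vanishing power under $Y=\Theta+E$. However, if $\kappa>81T$ and $\Theta$ is replaced by its best rank-one approximation, Algorithm 1 with $s=0$ and small $\eta$ rejects whp.*

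Taking $\kappa=T^2$ with $T$ large makes the ratios $\lambda_2/\tau_1$, $\tau_1/\lambda_1$ and $\sum_{r\ge2}\lambda_r/\lambda_1$ all as small as desired. A factor far above $\tau_1$ is then concealed by factors that each lie far below $\tau_1$. They conceal it by cancelling it along each gene's quiet contrast.

## 7 Discussion

The Oracle rank in [1] discards factors below the noise level on purpose, because they do not reduce its prediction loss. The results here show that such factors stay detectable down to $\tau_K$, and in the minimax sense no further. They also show that at this scale the strength of the leading factor does not decide whether it can be seen. The number of weaker factors matters too.

The results concern detection, and they require Gaussian rows that are independent across genes. I do not treat $n\asymp p$, or an unknown number of strong factors. Algorithm 1 shows that the threshold is attainable, but its nets are too large for routine use.

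---

# Supplementary Material

## S1 Notation and standard facts

The symbol $\tilde c$ denotes a constant that depends only on $b,c,s,K$ and may change from line to line. The constant $c_\eta$ may also depend on $\eta$. Order symbols for matrices refer to the operator norm. I use the following facts.

**(F1)** By Assumption 1(a), every $V\in\mathcal V$ satisfies $\|V\|\le\tilde cn^{-1/2}\|V\|_F$, and hence $\|V\|\le\tilde cn^{-1}\|V\|_*$. For large $n$, the same holds on $\Pi\mathcal V\Pi$ whenever the projection $\Pi$ has corank $O(n^{1/2})$. Indeed, $\|\Pi V\Pi-V\|_F=O(n^{1/4})\|V\|$.

**(F2)** Let $x_g$, $g\in\mathcal I$, be independent centered Gaussian vectors in dimension at most $n'$, with covariances of norm at most $c$. Bernstein's inequality and a net argument [22] give
$$\Big\|\sum_g(x_gx_g^\top-\mathbb Ex_gx_g^\top)\Big\|\le\tilde c\{(n'|\mathcal I|)^{1/2}+n'\}$$
with probability at least $1-2e^{-n'}$. Also, $\|U^\top E\|=O_P(n^{1/2})$ for any non-random $U$ with boundedly many orthonormal columns.

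**(F3)** The function $\varrho$ is increasing in each $\Sigma_g\succeq0$, and
$$|\varrho(\Sigma)-\varrho(\Sigma')|^2\le\sum_g\|\Sigma_g-\Sigma_g'\|_F^2.$$
Suppose $z\ge0$, with $z_g>0$ whenever $\Sigma_g\neq0$, and suppose $\operatorname{Tr}(\Sigma_g\sum_hz_h\Sigma_h)\le\mu z_g$ for all $g$. Then $\varrho(\Sigma)^2\le\mu$, by the Schur test.

**(F4)** Let $G$ be an $n\times p'$ standard Gaussian matrix with $n\to\infty$ and $n/p'\to0$. The empirical spectral distribution of $(GG^\top-p'I)/(np')^{1/2}$ converges to the semicircle law on $[-2,2]$ [19], and its norm is at most $2+o_P(1)$ [20]. Both statements also hold for a GOE matrix, whose independent entries have variance $1/n$ off the diagonal and $2/n$ on it.

**(F5)** If two Gaussian processes have equal means, and the first has smaller increment variances, then the first has the smaller expected maximum. This is the Sudakov–Fernique inequality [21, Theorem 2.2.3].

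## S2 Proof of Proposition 1

Let $h$ be the supremum of $\|H(u,L)\|_F$, so that $h=p\tau_K$. Let $\mathcal J_K$ be the set of lists $(J_1,\dots,J_p)$ of $n\times n$ matrices that span a space of dimension at most $K$. For $X\succeq0$ with $\|X\|_F=1$, put
$$
\begin{aligned}
a_g&=\operatorname{Tr}\{X(J_g+J_g^\top-J_g^\top V_g^{-1}J_g)\}\\
&=\operatorname{Tr}(XV_g)-\operatorname{Tr}\{X(J_g-V_g)^\top V_g^{-1}(J_g-V_g)\}.
\end{aligned}\tag{S1}
$$
Write $J_g=\sum_kL_{gk}R_k$ and take $C=(R_1x,\dots,R_Kx)$ in (4). This shows that
$$
\sum_gu_ga_g\le h\tag{S2}
$$
for every non-negative unit vector $u$, every such $X$, and every $J\in\mathcal J_K$.

**Lemma S1.** *We have $c^{-1}\nu\le h\le c\nu$, and the supremum is attained at some $(u,L)$ with all $u_g>0$. Put $H=H(u,L)$. Then $H\succ0$, and there are matrices $J_g=\sum_kL_{gk}R_k$ such that, with $\Sigma_g=J_g^\top V_g^{-1}J_g$,*
$$
H=\sum_gu_gJ_g=\sum_gu_g\Sigma_g,\qquad\operatorname{Tr}(HJ_g)=\operatorname{Tr}(H\Sigma_g)=h^2u_g,
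$$
$$
\|J_g\|_F^2\le\tilde cn,\qquad\sum_gu_g\|J_g\|^2\le\tilde cp^{1/2}.
$$

*Proof.* Take $w\ge0$ with $\sum_gw_g^4=1$, and $\tilde L\in\mathbb R^{p\times K}$ with orthonormal columns. Define
$$
F=\sum_g\tilde L_g\tilde L_g^\top\otimes V_g^{-1},\qquad R=F^{-1}(\tilde L^\top w\otimes I_n),\qquad\tilde H=R^\top FR.
$$
Put $u_g=w_g^2$. By (4), $H(u,L)\preceq\tilde H$ if $\operatorname{im}\{\operatorname{diag}(w)L\}\subseteq\operatorname{im}(\tilde L)$, with equality if these spaces coincide. The matrix $\tilde H$ is continuous on a compact set in which the positive $w$ are dense. Hence $\max\|\tilde H\|_F=h$.

Since $c^{-1}I\preceq F\preceq cI$, the eigenvalues of $\tilde H$ lie between $c^{-1}\|\tilde L^\top w\|^2$ and $c\|\tilde L^\top w\|^2$. Moreover $\|\tilde L^\top w\|^2\le p^{1/2}$, with equality when $w$ is constant and lies in $\operatorname{im}(\tilde L)$. This proves the bounds on $h$.

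Fix a maximizer. Then $X=\tilde H/h$ has eigenvalues in $[c^{-2}n^{-1/2},c^2n^{-1/2}]$, and $\|R\|\le cp^{1/4}$. The matrices $\tilde J_g=(\tilde L_g^\top\otimes I_n)R$ satisfy
$$\tilde H=\sum_gw_g\tilde J_g=\sum_g\tilde J_g^\top V_g^{-1}\tilde J_g.$$
Set $J_g=\tilde J_g/w_g$ if $w_g>0$, and $J_g=0$ otherwise. Then
$$
\sum_gu_ga_g=h+\sum_{g:\,w_g=0}\operatorname{Tr}(X\tilde J_g^\top V_g^{-1}\tilde J_g).
$$
So equality holds in (S2), and $\tilde J_g=0$ whenever $w_g=0$.

Rescaling one $J_g$ keeps the list in $\mathcal J_K$. Optimality therefore gives
$$a_g=\operatorname{Tr}(XJ_g)=\operatorname{Tr}(X\Sigma_g)\ge0,$$
and optimality in $u$ gives $a_g=hu_g$. Suppose some $a_g=0$. Replacing $J_g$ by a small positive multiple of a $J_{g'}$ with $a_{g'}>0$ would increase $\|a\|$, which contradicts (S2). Hence $u>0$, and we may take $L=\operatorname{diag}(w)^{-1}\tilde L$.

Finally, (S1) gives
$$c^{-3}n^{-1/2}\|J_g\|_F^2\le a_g\le\operatorname{Tr}(XV_g)\le c^3n^{1/2},$$
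and $\sum_gu_g\|J_g\|^2\le\sum_g\|\tilde L_g\|^2\|R\|^2\le Kc^2p^{1/2}$. ∎

*Proof of Proposition 1.* Part (a) is contained in Lemma S1.

For $K=1$, the identity $\operatorname{Tr}(HJ_g)=h^2u_g$ forces $L\propto u$. Since $H(u,u)=(\sum_gu_g^3V_g^{-1})^{-1}$, this proves (b).

By (S1), $h\le\varrho(V)$. If $K\ge d$, then $J_g=V_g$ is allowed in (S2). The matrix $[\operatorname{Tr}(V_gV_h)]$ has positive entries, so its leading eigenvector is positive, and therefore $h=\varrho(V)$. Also $\varrho(V)^2=np\Lambda_1(M\Omega)$. This proves (c).

If $K<d$, some $J_g$ in Lemma S1 differs from $V_g$. Replacing it by $V_g$ gives a list in $\mathcal J_{K+1}$. Because $X\succ0$ and $u_g>0$, this strictly increases $\sum_gu_ga_g$, which proves (d). ∎

## S3 Proofs of Theorems 1 and 3

**Lemma S2.** *Let $J\in\mathcal J_K$ have $\max_g\|J_g\|=O(1)$, and put $\Sigma_g=J_g^\top V_g^{-1}J_g$. Suppose $\alpha^2=O(\nu^{-1})$ and $\alpha^4\varrho(\Sigma)^2\le1-\delta$ for a constant $\delta>0$. Let $\Theta$ have rows*
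$$\theta_g=\alpha\varepsilon_gJ_g\xi,$$
*where $\varepsilon\in\{\pm1\}^p$ and $\xi\in\{\pm1\}^n$ are uniform, and $\varepsilon,\xi,E$ are independent. Then $\operatorname{rank}(\Theta)\le K$, and the law of $Y=\Theta+E$ is contiguous with respect to that of $E$. Moreover, $\|\Theta\hat x\|^2=o_P(\nu)$ for every unit vector $\hat x=\hat x(Y)$.*

*Proof.* The rank bound holds because the vectors $J_g\xi$ span a space of dimension at most $K$.

Let $G(\xi)=\alpha^4[\xi^\top\Sigma_g\Sigma_h\xi]_{g,h}$. It is positive semidefinite and has trace $O(1)$. Its mean has norm at most $1-\delta$, and
$$
\mathbb E\|G(\xi)-\mathbb EG(\xi)\|_F^2\le2\alpha^8\sum_{g,h}\|\Sigma_g\Sigma_h\|_F^2=O(n^{-1}).\tag{S3}
$$
So the event $\mathcal E=\{\|G(\xi)\|\le1-\delta/2\}$ holds whp.

Let $\mathcal L$ be the likelihood ratio given $(\varepsilon,\xi)$, let primes denote an independent copy, and let $\mathbb E_0$ denote expectation under $Y=E$. Then $\mathbb E_0(\mathcal L\mathcal L')=e^S$, where
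$$S=\alpha^2\sum_g\varepsilon_g\varepsilon_g'\,\xi'^\top\Sigma_g\xi.$$
Fix $r>1$ with $r^2(1-\delta/2)<1$. The vector $\sigma=(\varepsilon_g\varepsilon'_g)_g$ is uniform on $\{\pm1\}^p$. Average first over $\xi'$ and then over $\sigma$, using $\cosh x\le e^{x^2/2}$ and Gaussian linearization. This gives
$$
\mathbb E(1_{\mathcal E}e^{rS})\le\mathbb E\big(1_{\mathcal E}e^{r^2\sigma^\top G(\xi)\sigma/2}\big)\le\mathbb E\big[1_{\mathcal E}\det\{I-r^2G(\xi)\}^{-1/2}\big]=O(1).\tag{S4}
$$
Thus $\mathbb E_{\varepsilon,\xi}(1_{\mathcal E}\mathcal L)$ has bounded second moment under $\mathbb E_0$. Contiguity follows from Cauchy–Schwarz.

For the last claim, $\|\Theta\hat x\|^2=\alpha^2\xi^\top\hat W\xi$, where $\hat W=\sum_gJ_g^\top\hat x\hat x^\top J_g$ satisfies $\|\hat W\|_F=O(p)$. By Cauchy–Schwarz,
$$
\begin{aligned}
\mathbb E(1_{\mathcal E}\xi^\top\hat W\xi)&=\mathbb E_0\operatorname{Tr}\{\hat W\,\mathbb E_{\varepsilon,\xi}(1_{\mathcal E}\mathcal L\,\xi\xi^\top)\}\\
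&\le O(np)\big[\mathbb E\{1_{\mathcal E}(\xi^\top\xi'/n)^2e^S\}\big]^{1/2}.
\end{aligned}
$$
The bracket tends to zero by Hölder's inequality and (S4). Since $\alpha^2np=O(\nu)$, the claim follows. ∎

*Proof of Theorem 1.* Take $u$, $J$ and $H$ from Lemma S1. By (F3), $\varrho(\Sigma)\le h$.

Replace by zero every $J_g$ with $\|J_g\|>c_1$. This does not increase $\varrho(\Sigma)$. The removed genes have $\sum u_g\le\tilde cp^{1/2}/c_1^2$. So, for a large constant $c_1$, the new matrix $H'=\sum_gu_gJ_g$ satisfies
$$\|H'-H\|_F\le\tilde c\nu/c_1^2\le\epsilon h/8.$$

Let $\Theta_1$ be the matrix of Lemma S2 with $\alpha^2=(1-\epsilon/2)/h$. Parts (b) and (c) follow from that lemma after subtracting $\Theta_0$ from $Y$.

The rows of $\Theta_1$ have norm $o(1)$ and $\|\Theta_1\|^2=O(\nu)$, so Assumption 2 holds. Multiplying $\Theta_1^\top$ by the unit vector $(\varepsilon_gu_g)_g$, and using $\|H'\|\le c_1p^{1/2}$, gives
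$$
\|\Theta_1\|^2\ge\alpha^2\|H'\xi\|^2=\alpha^2\|H'\|_F^2\{1+o_P(1)\}\ge(1-3\epsilon/4)h\{1+o_P(1)\}.
$$

Let $U_0$ and $X_0$ contain the left and right singular vectors of $\Theta_0$. The random signs give $\|U_0^\top\Theta_1\|=o_P(1)$, and (c) gives $\|\Theta_1X_0\|=o_P(\nu^{1/2})$. Hence $\Theta$ is within $o_P(\nu^{1/2})$ of
$$\Theta_0+(I-U_0U_0^\top)\Theta_1(I-X_0X_0^\top).$$
The non-zero singular values of this matrix are those of its two summands. Therefore $\sigma_{s+1}(\Theta)=\|\Theta_1\|+o_P(\nu^{1/2})$, which proves (a). ∎

*Proof of Theorem 3.* For a unit vector $x\in\mathbb R^T$, let $f_g=1+(\kappa-1)(d_g^\top x)^2$. Hölder's inequality gives
$$\sum_gu_g^3f_g\ge\Big(\sum_gf_g^{-2}\Big)^{-1/2}.$$
A coordinate of a uniform unit vector has density at most $\{T/(2\pi)\}^{1/2}$. So, uniformly in $x$,
$$
\limsup\,p^{-1}\sum_gf_g^{-2}\le\{\pi T/(8\kappa-8)\}^{1/2}<(T/\kappa)^{1/2}.
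$$
Proposition 1(b) now gives the upper bound on $\tau_1$. Taking $u$ constant gives the lower bound.

Apply Lemma S2 with $J_g=V_g$ and $\alpha^2=1/\{2\varrho(V)\}$. This gives the claim about tests. By (S3),
$$p\lambda_r=\alpha^2\Lambda_r\big([\operatorname{Tr}(V_gV_h)]\big)+o_P(\nu).$$
Put $\beta=1-\kappa^{-1}$ and $N=I_T-\beta dd^\top$, where $d$ is uniform on the sphere. The non-zero eigenvalues of $(mp)^{-1}[\operatorname{Tr}(V_gV_h)]$ converge to those of the map $X\mapsto\mathbb E\{N\operatorname{Tr}(NX)\}$ on symmetric matrices. This map has eigenvalue $(T-\beta)^2/T$ on $I_T$, and eigenvalue $2\beta^2/\{T(T+2)\}$ on the traceless matrices. Therefore, in probability,
$$
\lambda_1\Big(\frac pn\Big)^{1/2}\to\frac{T-\beta}{2T},\qquad
\lambda_2\Big(\frac pn\Big)^{1/2}\to\frac{\beta^2}{T(T+2)(T-\beta)},\qquad
\frac{\sum_{r\ge2}\lambda_r}{\lambda_1}\to\frac{\beta^2(T-1)}{(T-\beta)^2}.
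$$
These limits satisfy the stated inequalities strictly.

The best rank-one approximation of $\Theta$ satisfies Assumption 2, and whp $\lambda_1/\tau_1\ge(\kappa/T)^{1/4}/3$. This exceeds one when $\kappa>81T$, so Theorem 2 applies with $k=1$. ∎

## S4 The statistic in Step (e)

**Proposition S1.** *Let $x_g\sim N(0,\Sigma_g)$, $g\in[p]$, be independent, with $n\to\infty$ and $n/p\to0$. Suppose the $\Sigma_g$ have bounded norm and span a space of bounded dimension. Put*
$$N=\sum_g(x_gx_g^\top-\Sigma_g),\qquad D=\sum_g\operatorname{Tr}(\Sigma_g)\Sigma_g,$$
*and let $\varrho(\Sigma)+\eta\nu\le t=O(\nu)$. There is a constant $\delta>0$ such that:*

*(a) $\Lambda_1(N-D/t)\le t-\delta\nu$ whp.*

*(b) If $\Gamma\succeq0$ is non-random and $\|\Gamma\|\ge t+\eta\nu$, then $\Lambda_1(N+\Gamma-D/t)\ge t+\delta\nu$ whp.*

*Proof.* Divide $N$, $t$ and $\Gamma$ by $\nu$, and divide $D$ by $\nu^2$. Define
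$$\mathcal S(X)=\nu^{-2}\sum_g\Sigma_g\operatorname{Tr}(\Sigma_gX).$$
Then $D=\mathcal S(I)$, and $\mathcal S$ has norm $\rho^2$ with respect to $\|\cdot\|_F$, where $\rho=\varrho(\Sigma)/\nu$.

*Step 1: reduction to a Gaussian matrix.* Partition the genes into boundedly many types, so that within type $a$ each $\Sigma_g$ is within $\gamma$ of a representative $\Sigma_a$. Write $x_g=\Sigma_g^{1/2}\zeta_g$ with $\zeta_g$ standard Gaussian, and replace $\Sigma_g$ by $\Sigma_a$. Since $\|\Sigma_g^{1/2}-\Sigma_a^{1/2}\|\le\gamma^{1/2}$, the argument for (F2) shows that $N$ changes by $O(\gamma^{1/2})$ whp. Both $D$ and $\rho$ change by $O(\gamma)$. After this replacement, if type $a$ contains a fraction $f_a$ of the genes,
$$N=\sum_af_a^{1/2}\Sigma_a^{1/2}\tilde W_a\Sigma_a^{1/2},$$
where the $\tilde W_a$ are independent standardized Wishart matrices.

Types with $f_ap\le\nu$ contribute $o_P(1)$, by (F2). For the other types, (F4) shows that the ordered eigenvalues of $\tilde W_a$ and of a GOE matrix $W_a$ differ uniformly by $o_P(1)$. Both matrices are orthogonally invariant, so they can be given the same eigenvectors. Now let $\gamma\to0$ slowly. It suffices to prove the result for
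$$
W=\sum_af_a^{1/2}\Sigma_a^{1/2}W_a\Sigma_a^{1/2},\qquad\mathcal S(X)=n^{-1}\sum_af_a\Sigma_a\operatorname{Tr}(\Sigma_aX),
$$
with independent $W_a$, at most $\log n$ types, and $t\ge\rho+\eta/2$.

*Step 2: an upper bound on $W$.* Let $G\succ0$ be non-random, with $G$ and $G^{-1}$ bounded. I claim that
$$
\Lambda_1\{W-G^{-1}-\mathcal S(G)\}\le o_P(1).\tag{S5}
$$
For any vectors $x$ and $x'$,
$$
\begin{aligned}
&2\big\|\,\|x\|x-\|x'\|x'\big\|^2-\|xx^\top-x'x'^\top\|_F^2\\
&\qquad=(\|x\|^2-\|x'\|^2)^2+2(\|x\|\|x'\|-x^\top x')^2\ge0.
\end{aligned}
$$
So the increments of $x^\top Wx$ are dominated by those of $2x^\top\phi(x)$, where
$$
\phi(x)=n^{-1/2}\sum_ar_a(x)\Sigma_a^{1/2}\zeta_a,\qquad r_a(x)=f_a^{1/2}\|\Sigma_a^{1/2}x\|,
$$
and the $\zeta_a$ are independent $N(0,I_n)$. Use (F5) and the inequality $2x^\top\phi-x^\top G^{-1}x\le\phi^\top G\phi$. The expectation of the left side of (S5) is then at most
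$$
\mathbb E\max_{\|x\|=1}\sum_{a,a'}r_a(x)r_{a'}(x)\,n^{-1}\big\{\zeta_a^\top\Sigma_a^{1/2}G\Sigma_{a'}^{1/2}\zeta_{a'}-1_{a=a'}\operatorname{Tr}(\Sigma_aG)\big\}.
$$
This is $O(n^{-1/2}\log^2n)$. By Gaussian concentration, the left side of (S5) has variance $O(1/n)$. This proves the claim.

*Step 3: proof of (a).* Let $\Xi=\sum_{j\ge0}t^{-2j}\mathcal S^j(I)$. We have
$$\|\mathcal S^j(I)\|_F\le\rho^{2j}n^{1/2},\qquad\|\mathcal S(X)\|=O(n^{-1/2}\|X\|_F).$$
Hence $\Xi$ is bounded. Also $\Xi\succeq I$ and $\Xi-\mathcal S(\Xi)/t^2=I$.

For small complex $z$, put $G_z=(tI+z\Xi)^{-1}$. Uniformly in $r\in[0,1]$,
$$
G_z^{-1}+r\mathcal S(G_z)=tI+rD/t+z\{\Xi-r\mathcal S(\Xi)/t^2\}+O(|z|^2).\tag{S6}
$$
The matrix in braces dominates $I$, and it equals $I$ at $r=1$. Taking $z$ to be a small negative constant in (S5) proves (a).

*Step 4: the resolvent.* Take $z=i\beta$ for a small constant $\beta>0$, and write $G=G_z$. Define
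$$\mathcal R_r=\{G^{-1}+r\mathcal S(G)-r^{1/2}W\}^{-1}.$$
By (S6), the matrix being inverted has imaginary part at least $\beta I/2$. Thus $\|\mathcal R_r\|\le2/\beta$.

For non-random $X$, we have $\mathbb E(WXW)=\mathcal S(X)+O(\|X\|/n)$. Gaussian integration by parts therefore gives
$$
\frac{d}{dr}\mathbb E\mathcal R_r=\mathbb E\{\mathcal R_r\,\mathcal S(\mathcal R_r-G)\,\mathcal R_r\}+O(n^{-1}).
$$
By the Gaussian Poincaré inequality, $w^\top\mathcal R_rw$ has variance $O(1/n)$, uniformly over real unit vectors $w$. It follows that $\mathbb E\|\mathcal S(\mathcal R_r-\mathbb E\mathcal R_r)\|=O(n^{-1/2})$. Since $\mathcal R_0=G$, Grönwall's inequality gives $\|\mathbb E\mathcal R_1-G\|=O(n^{-1/2})$.

Let $\mathcal R=(tI+D/t-W)^{-1}$. On the event in (a), $\|\mathcal R\|\le1/\delta$ and $\|\mathcal R-\mathcal R_1\|=O(\beta)$. Also $\|G-I/t\|=O(\beta)$. Letting $\beta\to0$ shows that
$$w^\top\mathcal Rw=1/t+o_P(1)$$
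for every non-random unit vector $w$.

*Step 5: proof of (b).* Let $w$ be a leading unit eigenvector of $\Gamma$, and put $x=\mathcal Rw$. Then $\|x\|\le1/\delta$ whp, and
$$
x^\top(\Gamma-\mathcal R^{-1})x\ge(t+\eta)(w^\top\mathcal Rw)^2-w^\top\mathcal Rw=\eta/t^2+o_P(1).
$$
Decreasing $\delta$ if necessary gives (b). ∎

## S5 Proof of Theorem 2

Write $\Theta=\Theta^{\rm s}+\Theta^{\rm w}$, where $\Theta^{\rm s}$ consists of the leading $s$ terms of the singular value decomposition. Then $\|\Theta^{\rm w}\|^2=p\lambda_{s+1}$. The results above hold along arbitrary sequences, so I may apply them conditionally.

### S5.1 Step (a)

Fix a set of genes $\mathcal I$. Let $U$ be an orthonormal basis for $\operatorname{im}(\Theta_{\mathcal I})$, and put $\Psi=Y_{\mathcal I}^\top UU^\top Y_{\mathcal I}$. By (F2),
$$Y_{\mathcal I}^\top Y_{\mathcal I}-\sum_{g\in\mathcal I}V_g=\Psi+N,\qquad\|N\|\le\tilde c\nu\ \text{ whp}.$$
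Write $Z(\mathcal I)=\Psi+N+\Delta$ with $\Delta\in\mathcal V$. Compressing to $\operatorname{im}(\Psi)$ and its orthogonal complement gives
$$\|\Psi+\Delta\|_*\ge\|\Psi\|_*+\|\Delta\|_*-3(s+K)\|\Delta\|.$$
Minimality of the nuclear norm then gives $\|\Delta\|_*-3(s+K)\|\Delta\|\le2n\|N\|$. By (F1),
$$
\|Z(\mathcal I)-\Psi\|\le\tilde c\nu\quad\text{whp}.\tag{S7}
$$

Take $\mathcal I=[p]$ and $\eta$ small. If $\lambda_{s+1}=0$, then $\Psi$ has rank at most $s$, so whp Step (a) does not reject. If $p\lambda_{s+1}>4\nu/\eta$, it rejects whp, because $\|U^\top E\|=O_P(n^{1/2})$. By passing to subsequences, I assume from now on that $\|\Theta^{\rm w}\|^2\le4\nu/\eta$.

### S5.2 Step (b)

Let $U^{\rm s}$ contain the leading $s$ left singular vectors of $\Theta$. Its rows have squared norm at most $cn/(p\lambda_s)=o(1)$. The rows of $\Theta^{\rm w}$ have squared norm at most $cn$. Chebyshev's inequality over the random split gives
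$$
(U^{\rm s}_{\mathcal I_0})^\top U^{\rm s}_{\mathcal I_0}=\eta I_s+o_P(1),\qquad(U^{\rm s}_{\mathcal I_0})^\top\Theta^{\rm w}_{\mathcal I_0}=O_P(n^{1/2}),
$$
$$
\|\Theta^{\rm w}_{\mathcal I_1}\|^2=(1-\eta)p\lambda_{s+1}+o_P(\nu).\tag{S8}
$$

Suppose $s\ge1$. Let $U_0$ be an orthonormal basis for $\operatorname{im}(U^{\rm s}_{\mathcal I_0})$, and put
$$\Phi=U_0^\top Y_{\mathcal I_0}=U_0^\top\Theta^{\rm s}_{\mathcal I_0}+O_P(n^{1/2}).$$
Then $\sigma_s(\Phi)^2/\nu\to\infty$ in probability. By (S7), $Z(\mathcal I_0)=\Phi^\top\Phi+N'$ with $\|N'\|=O_P(\nu)$.

All eigenvalues of $Z(\mathcal I_0)$ after the first $s$ have absolute value at most $\|N'\|$. Hence $\|\Phi^\top\Phi Q\|\le2\|N'\|$, and
$$\|\Phi Q\|\le2\|N'\|/\sigma_s(\Phi)=o_P(\nu^{1/2}).$$
It follows that $\|\Theta^{\rm s}Q\|=o_P(\nu^{1/2})$. Dividing by $\sigma_s(\Theta)$ shows that $I-Q$ is within $o_P(1)$ of the projection onto the row space of $\Theta^{\rm s}$. Therefore
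$$
\Theta Q=\Theta^{\rm w}+o_P(\nu^{1/2}).\tag{S9}
$$
For $s=0$, (S9) is trivial. From now on I condition on $\mathcal I_0$ and $Y_{\mathcal I_0}$.

### S5.3 Step (c)

Since $\|\Theta Q\|_F^2=O(\nu)=o(p)$, all but $o(p)$ genes have $\|Q\theta_g\|\le1$. Consider such a gene in $\mathcal I_1$. Given $y_g$, the variable $\hat m_{g,j}$ has mean $n^{-1}y_g^\top QB_jQy_g$ and variance $O(\|Qy_g\|^4n^{-2}n_0^{-1})$. This conditional mean differs from $(Mv_g)_j$ by $O(n^{-1/2})$ in $L^2$. Because $\hat V_g$ and $V_g$ are bounded,
$$
p^{-1}\sum_{g\in\mathcal I_1}\|\hat V_g-V_g\|=o_P(1).\tag{S10}
$$
Call $g$ *good* if $\|\hat V_g-V_g\|\le\eta$. All but $o_P(p)$ genes in $\mathcal I_1$ are good, and each good gene satisfies
$$
(1+2c\eta)^{-1}V_g\preceq V^{(a(g))}\preceq(1+2c\eta)V_g.\tag{S11}
$$

The projection $P$ has corank $O(n^{1/2})$ and satisfies $P=PQ$. By construction,
$$PV_gQ\omega_i=PV_gQB_j\omega_i=0.$$
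Let $\mathcal F$ be generated by the $\omega_i$ and the pilot variables $\omega_i^\top Qy_g$ and $\omega_i^\top B_jQy_g$. Uncorrelated jointly Gaussian variables are independent. So, given $\mathcal F$, the vectors $Pe_g$, $g\in\mathcal I_1$, are independent $N(0,PV_gP)$. The classes, the $\hat V_g$, the $A_a$ and $t$ are all $\mathcal F$-measurable.

### S5.4 Step (d)

Let $(\mathcal I,\Pi)$ be either $(\mathcal I_1,Q)$ or $(\mathcal G_a,P)$. In the second case, condition on $\mathcal F$. I claim that
$$
X(\mathcal I,\Pi)=\Pi(\Theta^{\rm w}_{\mathcal I})^\top\Theta^{\rm w}_{\mathcal I}\Pi+\sum_{g\in\mathcal I}\Pi(e_ge_g^\top-V_g)\Pi+o_P(\nu).\tag{S12}
$$

The cross terms between signal and noise have bounded rank and norm $O_P(\nu^{1/2}n^{1/2})=o_P(\nu)$. Let $\mathcal P$ be the Frobenius projection onto $\Pi\mathcal V\Pi$. It fixes $\sum_g\Pi V_g\Pi$. By (F1) and the inequality $\|\mathcal PW\|_F^2\le\|\mathcal PW\|\|W\|_*$,
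$$\|\mathcal PW\|\le\tilde c\|W\|_*/n.$$
So the projection of the signal and cross terms is $O_P(\nu/n)$. The centered noise has variance $O(p)$ along each element of an orthonormal basis of $\Pi\mathcal V\Pi$, so its projection is $O_P\{(p/n)^{1/2}\}$. Together with (S9), this proves (S12).

The projection $I-P$ has rank $O(n^{1/2})$ and is independent of $E_{\mathcal I_1}$. By (F2) and (S12), the first statistic in Step (d) equals
$$\|\Theta^{\rm w}_{\mathcal I_1}(I-P)\|^2+o_P(\nu).$$
For a small class, the second statistic is whp within $\tilde c\eta^3\nu/q$ of $\|\Theta^{\rm w}_{\mathcal G_a}P\|^2$. For small $\eta$, then, Step (d) whp does not reject when $\Theta^{\rm w}=0$. It rejects whp unless
$$
\|\Theta^{\rm w}_{\mathcal I_1}(I-P)\|^2\le\eta^2\nu\quad\text{and}\quad\|\Theta^{\rm w}_{\mathcal G_a}P\|^2\le\eta^2\nu/q\ \text{ for all small }a.\tag{S13}
$$

### S5.5 The noise level in Step (e)

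Fix a net point $L$ with $k'$ columns. Admissibility gives $\|L_g\|^2\le Kq^2/(\eta^6p)$.

*The value of the minimum.* Consider the feasible point $z^\circ_g=|L_{g1}|$. The genes that are not good contribute $o_P(p^{-1/2})$ to $\sum_gz^\circ_gL_gL_g^\top\otimes V_g^{-1}$, and the ridge term absorbs this. By (S11), whp
$$
F_{z^\circ}\succeq(1+2c\eta)^{-1}\sum_gz^\circ_gL_gL_g^\top\otimes V_g^{-1}.
$$
Let $L'$ be $L$ with row signs changed so that its first column is $z^\circ$. Then $L'^\top z^\circ$ is the first standard basis vector, and (4) gives $H_{z^\circ}\preceq(1+2c\eta)H(z^\circ,L')$. Thus the minimizer $z$ satisfies
$$
\|H_z\|_F\le(1+2c\eta)p\tau_{k'}\quad\text{whp}.\tag{S14}
$$

*The size of the weights.* The matrix $F_z$ lies between $c^{-1}$ and $c$ times a matrix of the form $F^\circ\otimes I_n$. So $H_z$ has condition number at most $c^2$, and (S14) gives $\|H_z\|\le\tilde cp^{1/2}$. Put $\Sigma^\circ_g=A_{a(g)}V^{(a(g))}A_{a(g)}^\top$. Then
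$$
H_z=R^\top F_zR=\sum_gz_g\Sigma_g^\circ+\eta p^{-1/2}R^\top R.\tag{S15}
$$
It follows that whp
$$
\|R\|^2\le\tilde cp/\eta,\qquad\|A_a\|\le\tilde cq\eta^{-7/2}.\tag{S16}
$$

*Optimality.* The gradient of $\|H_z\|_F^2$ in $z$ is $-2\gamma$, where $\gamma_g=\operatorname{Tr}(H_z\Sigma_g^\circ)$. The vector $\gamma$ is admissible and non-negative. First order optimality says that $z$ maximizes $\gamma^\top z'$ over feasible $z'$. Hence $\gamma=\mu z$ with $\mu=\gamma^\top z$.

By (S15), $\mu\le\|H_z\|_F^2$ and
$$\operatorname{Tr}\Big(\Sigma^\circ_g\sum_hz_h\Sigma_h^\circ\Big)\le\gamma_g=\mu z_g.$$
Since $H_z\succ0$, $z_g=0$ implies $\Sigma^\circ_g=0$. By (F3), $\varrho(\Sigma^\circ)\le\|H_z\|_F$.

*The true covariances.* Let $\Sigma_g=A_{a(g)}PV_gPA_{a(g)}^\top$ for $g\in\mathcal I_1$, and $\Sigma_g=0$ otherwise. Removing the two factors $P$ changes each $\Sigma_g$ by at most $c_\eta n^{1/4}$ in Frobenius norm. Combining this with (F3), (S11) and (S14) gives, whp,
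$$
\varrho(\Sigma)\le(1+2c\eta)^2p\tau_{k'}+o_P(\nu).\tag{S17}
$$

By (S10), $\varrho(\hat\Sigma)=\varrho(\Sigma)+o_P(\nu)$, and
$$\sum_g\operatorname{Tr}(\hat\Sigma_g)\hat\Sigma_g=\sum_g\operatorname{Tr}(\Sigma_g)\Sigma_g+o_P(\nu^2).$$
The $\Sigma_g$ span a space of dimension at most $qb$. So, by (S12), Proposition S1 applies to (5) conditionally on $\mathcal F$, with
$$
x_g=A_{a(g)}Pe_g,\qquad\Gamma=\sum_aA_aP(\Theta^{\rm w}_{\mathcal G_a})^\top\Theta^{\rm w}_{\mathcal G_a}PA_a^\top.
$$
There are boundedly many net points. If $\Theta^{\rm w}=0$, whp none of them rejects, which completes the proof of Theorem 2(a). On the other hand, $L$ leads to rejection whp if
$$
\|\Gamma\|\ge\varrho(\Sigma)+4\eta\nu.\tag{S18}
$$

### S5.6 The signal in Step (e)

Assume the hypothesis of Theorem 2(b). By Section S5.4, I may also assume (S13). Let $\Theta^+$ be $\Theta^{\rm w}P$ with all rows outside the large classes set to zero. It has rank at most $k$. By (S8), (S13) and $p\tau_k\ge\nu/c$, whp
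$$
\|\Theta^+\|^2\ge(1-\tilde c\eta)(1+\epsilon)p\tau_k.
$$

*Reduction to an admissible signal.* Let $u$ be a leading unit left singular vector of $\Theta^+$, and let $u^{(a)}$ be its restriction to $\mathcal G_a$. For $g\in\mathcal G_a$, define
$$
\bar\theta_g=\frac{(\Theta^+_{\mathcal G_a})^\top u^{(a)}}{p_a^{1/2}\|u^{(a)}\|}.
$$
Set $\bar\theta_g=0$ if $u^{(a)}=0$ or $g\in\mathcal I_0$. The matrix $\bar\Theta$ with these rows is admissible and has rank $k'\le k$. It satisfies
$$
\sum_{g\in\mathcal G_a}\bar\theta_g\bar\theta_g^\top\preceq(\Theta^+_{\mathcal G_a})^\top\Theta^+_{\mathcal G_a},\qquad\|\bar\Theta\|\ge\|\Theta^+\|.\tag{S19}
$$
For the second inequality, multiply $\bar\Theta^\top$ by the unit vector whose entries on $\mathcal G_a$ equal $p_a^{-1/2}\|u^{(a)}\|$.

*Choice of net point.* Write $\bar\Theta=L^\circ C^\top$, where $L^\circ$ contains the $k'$ left singular vectors in order. These vectors are admissible. The first column $C_{\cdot1}$ of $C$ has norm $\|\bar\Theta\|$, and $\|C\|=\|\bar\Theta\|$. Choose a net point $L$ with $\|L-L^\circ\|_F\le\eta^5/q$. For this $L$,
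$$
\sum_gz_gA_{a(g)}CL_g=R^\top(F_z-\eta p^{-1/2}I)\operatorname{vec}(C)=C_{\cdot1}-\eta p^{-1/2}R^\top\operatorname{vec}(C).
$$
By (S16), the last term has norm at most $\tilde c\eta^{1/2}\|\bar\Theta\|$. Replacing $CL_g$ by $\bar\theta_g=CL^\circ_g$ changes the left side by at most $\tilde c\eta^{3/2}\|\bar\Theta\|$.

Since $\|z\|\le1$, (S19) now gives, whp,
$$
\|\Gamma\|\ge\Big\|\sum_gz_gA_{a(g)}\bar\theta_g\Big\|^2\ge(1-\tilde c\eta^{1/2})(1+\epsilon)p\tau_k.
$$
Compare this with (S17), using $\tau_{k'}\le\tau_k$ and $p\tau_k\ge\nu/c$. Condition (S18) holds whp once $\eta\le\epsilon^2/\tilde c$. This proves Theorem 2(b). ∎
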